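\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{The worst-case matrix--vector complexity of the symmetric interval eigenvalue problem: sharp asymptotics and a Nyquist threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real symmetric $n\times n$ matrix with spectrum in $[-1,1]$ and $k$ eigenvalues in $(a,b)$. We ask how many matrix--vector products a randomized adaptive algorithm needs, in exact arithmetic, to compute the corresponding invariant subspace to accuracy $\eps$. The $k$ eigenvalues are arbitrary but prescribed, and the worst case is taken over the other eigenvalues and the eigenvectors. Let $L=\log(\sqrt n/\eps)$, and let $\gamma$ be a lower bound for the distances from $a$ and $b$ to the wanted eigenvalues and to $\pm1$. We prove that the answer is $(1+o(1))\Phi$, where $\Phi$ is given by a Green potential of the wanted eigenvalues, provided that $L/\log(k/\gamma)\to\infty$ and $\Phi=o(\gamma^4n)$. For fixed $\gamma$, the dimension therefore need only exceed the cost by a large factor. The bound is attained by a Sakurai--Sugiura Rayleigh--Ritz algorithm with one starting vector, one Chebyshev recurrence, a number of moments proportional to the degree and, for nearly multiple eigenvalues, a small random perturbation. For a fixed interval and eigenvalues equally spaced in $\arccos\lambda$, the cost is $(1+o(1))\pi k/(\arccos a-\arccos b)$ whenever $k\to\infty$, $k=o(n)$ and $L=o(\sqrt k)$, even if only the accuracy $\eps=1/2$ is required.
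\end{abstract}

\section{Introduction}

Spectrum slicing in electronic structure and vibration analysis leads to the following task. Given a large real symmetric matrix $A$, scaled to have its spectrum in $[-1,1]$, find the $k$ eigenpairs whose eigenvalues lie in an interior interval $(a,b)$. When $A$ cannot be factorized, the natural measure of cost is the number of products of $A$ with a vector (MVs).

The FEAST method \cite{Polizzi} applies an approximate spectral projector to at least $k$ vectors. The Sakurai--Sugiura (SS) method \cite{SS} and its block Rayleigh--Ritz version SS--RR \cite{IS} form $M$ moments of the projector, and so need only $\ell\approx k/M$ starting vectors. Jia and Liu \cite{JL} approximate the moments by Chebyshev--Jackson series of degree $d$. All the moments then come from one three-term recurrence, at a cost of $d\ell$ MVs. In their experiments this takes between 5 and 34 times fewer MVs than quadrature with iterative linear solves. Their rule for the degree contains a term of order $M^2/(b-a)$, and they recommend $M$ between 4 and 8. Their work leaves open how much the moments can save in principle, and whether some other use of the MVs could save more.

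Partial answers come from three directions. In filter diagonalization it is a rule of thumb that the length of the recurrence should be proportional to the local density of eigenvalues \cite{MT}; see also \cite{Pieper,Stroschein}. This resembles Landau's density theorem \cite{Landau}, but it concerns particular methods. Potential theory describes the convergence of Krylov subspaces \cite{BER,Kuijlaars}, and single-vector Krylov methods handle multiple eigenvalues after a small random perturbation of $A$ \cite{KS,MMM}. Finally, there are lower bounds that hold for all adaptive algorithms. Simchowitz, El Alaoui and Recht \cite{SER} prove one of order $k\log n/\sqrt{\mathrm{gap}}$ for the $k$ largest eigenvalues when $n$ is polynomially large. Bakshi and Narayanan \cite{BN} and Zhang et al.\ \cite{Zhang} treat low-rank approximation, and \cite{CEMMU,DEM} treat linear systems, the former by means of a Green function. These bounds lose constant or logarithmic factors. Those for eigenvectors concern extreme eigenvalues, and they do not show how the cost depends on the positions of the wanted eigenvalues relative to each other.

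In this paper we determine the cost, with its leading constant, as a function of the wanted eigenvalues $\lambda_1,\dots,\lambda_k$. Let $G(z,w)$ be the Green function of the complement of $[-1,a]\cup[b,1]$, let $g(z)=G(z,\infty)$, and let $L$ and $\gamma$ be as in the abstract. In exact arithmetic, and in the worst case over the eigenvectors and the unwanted eigenvalues, the number of MVs that is necessary and sufficient is asymptotic to
\[
 \Phi=\sup_z\ \frac1{g(z)}\sum_{j=1}^k\min\{G(z,\lambda_j),L\},
\]
provided that $L/\log(k/\gamma)\to\infty$ and $\Phi=o(\gamma^4n)$ (Theorem~\ref{thm:main}). Arbitrary clusters and multiplicities are allowed. The upper bound is attained by a polynomial SS--RR algorithm with $\ell=1$ and with a degree linear in $M$. For a fixed interval and eigenvalues equally spaced in angle, we prove the rule of thumb as a sharp threshold for all algorithms. This needs $k=o(n)$ and $L=o(\sqrt k)$, but not high accuracy (Theorem~\ref{thm:nyquist}).

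The lower bound rests on two steps. First, an identity among $2^k$ determinants turns an algorithm with $q$ MVs into scalar polynomials of degree at most $q$. Second, these determinants are estimated as a whole, with a loss of only $e^{o(q)}$ when $q+k=o(n)$. The usual reduction to a block Krylov subspace \cite{BN,Chewi,DEM} cannot reach this range, because that subspace has dimension of order $q^2$.

Section~\ref{sec:prelim} states the problem and collects facts about Green functions. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:filter} constructs a polynomial filter, and section~\ref{sec:alg} presents the algorithm and its convergence. Section~\ref{sec:cost} combines the bounds and evaluates them in two cases. Section~\ref{sec:concl} concludes the paper.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The span of a list of matrices is the span of their columns. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise, and a matrix is $O(\eta)$ if its norm is. A GOE matrix of order $r$ is $W=(B+B^T)/\sqrt{2r}$, where $B$ has independent standard normal entries. We use the standard bounds for the extreme singular values of Gaussian matrices and the bound $\Pr(\|W\|>2+t)\le2e^{-rt^2/4}$; see \cite{DS}.

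\section{The problem and the Green potential}\label{sec:prelim}

Let $1\le k<n$, $0<\eps\le1/2$ and $\gamma>0$, and suppose that
\[
 -1+\gamma\le a<b\le1-\gamma,\qquad b-\gamma\ge\lambda_1\ge\dots\ge\lambda_k\ge a+\gamma .
\]
Then $\gamma\le1/2$. Put
\[
 E=[-1,a]\cup[b,1],\quad \Lambda=\diag(\lambda_1,\dots,\lambda_k),\quad \alpha=\arccos a,\quad\beta=\arccos b .
\]
A real symmetric $n\times n$ matrix is \emph{admissible} if its eigenvalues are $\lambda_1,\dots,\lambda_k$ and $n-k$ points of $E$. We denote by $X$ an orthonormal eigenvector matrix for $\Lambda$.

An algorithm with $q$ MVs chooses real vectors $y_1,\dots,y_q$ in turn and receives $Ay_1,\dots,Ay_q$. It returns an $n\times k$ matrix $\widetilde X$ with orthonormal columns. Each choice is a measurable function of the earlier products and of a random seed. The algorithm may know $\Lambda$, $a$ and $b$, and all its other work is free and exact. Let $Q$ be the least $q$ for which some algorithm achieves
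\begin{equation}\label{eq:goal}
 \|\sin\Theta(\widetilde X,X)\|\le\eps
\end{equation}
with probability at least $2/3$ for every admissible matrix. Under \eqref{eq:goal}, the $k$ Ritz pairs from $\widetilde X$ have residual norms at most $2\eps$. The model includes the algorithm of \cite{JL}, all Lanczos methods, and contour integral methods with unpreconditioned Krylov solvers. A product with a complex vector counts as two MVs.

Let $\Omega=\mathbb C\setminus E$. Let $G(z,w)$ be the Green function of $\Omega\cup\{\infty\}$, let $g=G(\cdot,\infty)$, and let $\omega_w$ be the harmonic measure on $E$ seen from $w$. The following facts can be found in \cite{Ransford,ST}. The function $G$ is positive and symmetric, it decreases when $E$ grows, and $G(\cdot,w)$ extends continuously by zero to $E$. Each $\omega_w$ is a probability measure without atoms. Moreover, $g(z)=\int\log|z-s|\,d\omega_\infty(s)+\mathrm{const}$ and
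\begin{equation}\label{eq:H}
 G(z,w)=-\log|z-w|+H(z,w),\qquad H(z,w)=\int\log|z-s|\,d\omega_w(s)+g(w).
\end{equation}
For $t>0$ define
\begin{equation}\label{eq:Phi}
 \Phi(t)=\sup_{z\in\Omega}\frac1{g(z)}\sum_{j=1}^k\min\{G(z,\lambda_j),t\}.
\end{equation}
Clearly $\Phi(t)\le\Phi(t')\le(t'/t)\Phi(t)$ for $t\le t'$. Let $\mathcal D$ be the union of the discs $|z-\lambda_j|\le\gamma/2$.

\begin{lemma}\label{lem:green}
\begin{enumerate}
\item[(a)] We have $g(z)\le2\sqrt{\dist(z,E)/\gamma}$, and $g(z)\le\log(13/\gamma)$ for $|z|\le2$. On $\mathcal D$ we have $g\ge\frac13\min_jg(\lambda_j)\ge\gamma/9$.
\item[(b)] For $z,w\in\Omega$ with $|z|,|w|\le2$,
\[
 \log\dist(z,E)\le H(z,w)\le\log(39/\gamma),\qquad|\nabla_zH(z,w)|\le1/\dist(z,E).
\]
\item[(c)] Let $\xi_1,\dots,\xi_k\in(a,b)$ and $d\in\R$. If $\sum_jG(z,\xi_j)\le d\,g(z)$ near $E$, then $\nu=d\,\omega_\infty-\sum_j\omega_{\xi_j}$ is a nonnegative measure, of mass $d-k$.
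\item[(d)] If $t\ge2\log(9/\gamma)$, then the supremum in \eqref{eq:Phi} is attained on $\mathcal D$, and
\[
 \max\{k,\ t/\log(13/\gamma)\}\le\Phi(t)\le9kt/\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every point of $E$ lies in a subinterval of $E$ of length $\gamma$. Comparison with the Green function of this subinterval gives the upper bounds in (a). For the set $\{s\in\R:\rho\le|s-x|\le\rho'\}$, the Green function with pole at infinity takes the value
\begin{equation}\label{eq:twoint}
 \tfrac12\log\frac{\rho'+\rho}{\rho'-\rho}
\end{equation}
at $x$. With $x=\lambda_j$, $\rho=\gamma$ and $\rho'=\gamma+2$, this gives $g(\lambda_j)\ge\frac12\log(1+\gamma)\ge\gamma/3$. Harnack's inequality completes (a). Part (b) follows from (a) and \eqref{eq:H}.

In (c), the function $d\,g-\sum_jG(\cdot,\xi_j)$ is continuous and nonnegative near $E$, zero on $E$, and harmonic at nearby points off $E$. It is therefore subharmonic near $E$, and its Riesz measure there is $\nu$.

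By (b), $G(z,\lambda_j)\le\log(78/\gamma^2)\le t$ on the circle $|z-\lambda_j|=\gamma/2$, and hence also outside it. Let $\Phi'$ be the maximum over $\mathcal D$ of the quotient in \eqref{eq:Phi}. The function $\sum_jG(\cdot,\lambda_j)-\Phi'g$ is harmonic in $\Omega\setminus\mathcal D$, is nonpositive on its boundary, and tends to $-\infty$ at infinity. So it is nonpositive, and $\Phi(t)=\Phi'\le9kt/\gamma$. The lower bounds follow from (c) with $d=\Phi(t)$ and from the choice $z=\lambda_1$.
\end{proof}

We use the parameters
\[
 L=\log(\sqrt n/\eps),\qquad K=kL/\gamma,\qquad\kappa=\log K,\qquad\Phi=\Phi(L).
\]
Some of the results assume that
\begin{equation}\label{eq:high}
 L\ge C_0\kappa
\end{equation}
for a sufficiently large absolute constant $C_0$. Then $L$ and $K$ are large, so that constants can be absorbed into powers of $K$, and Lemma~\ref{lem:green}(d) gives
\begin{equation}\label{eq:Phisize}
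 \max\{k,L/\kappa\}\le\Phi\le9K .
\end{equation}

\section{A lower bound for all adaptive algorithms}\label{sec:lower}

We first restrict the vectors that an algorithm can form. The argument is a version of the rotation argument in \cite{BN,Chewi,DEM}, in which the number of products is preserved.

\begin{lemma}\label{lem:sim}
Let $2q+k<n$ and $\ell=q+k$. For every algorithm with $q$ MVs there is a second algorithm with $q$ MVs that has the following properties. Its seed consists of an $n\times\ell$ matrix $V$ with independent $N(0,1/n)$ entries and of further independent randomness. On any symmetric input $D$, its queries and its output satisfy
\[
 y_t\in\Span\{V,Dy_1,\dots,Dy_{t-1}\},\qquad\Span\widetilde X\subset\Span\{V,Dy_1,\dots,Dy_q\}.
\]
For admissible $D$, its error has the same distribution as the error of the first algorithm on $O^TDO$, where $O$ is a Haar orthogonal matrix.
\end{lemma}

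\begin{proof}
Run the first algorithm on $O^TDO$. For a query $y$, form $Oy$, then $D(Oy)$, and then $O^T(DOy)$. At the end, multiply the output by $O$.

We sample $O$ only as far as it is needed. At each stage $O$ is known on a subspace $\mathcal U$, and conditionally it is a uniformly distributed isometry from $\mathcal U^\perp$ to $(O\mathcal U)^\perp$. The image of a new unit vector of $\mathcal U^\perp$ can therefore be sampled as the normalized projection of an unused column of $V$ onto $(O\mathcal U)^\perp$. This is needed at most $\ell$ times. Preimages are sampled with the further randomness. By induction, $O\mathcal U$ lies in the span of $V$ and of the products with $D$ made so far.
\end{proof}

The unwanted part of our hard matrix will consist of two GOE blocks. The next lemma describes what adaptive queries can do inside one block.

\begin{lemma}\label{lem:goe}
Let $q<\ell$ and $\sqrt{\ell/r}\le2\eta$, where $\eta$ is at most a sufficiently small absolute constant. Let $W$ be a GOE matrix of order $r$, and let $V$ be an independent $r\times\ell$ matrix with independent $N(0,1/r)$ entries. Let $Y=(y_1,\dots,y_q)$, where
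\[
 y_t\in\Span\{V,\ y_s,\ Wy_s:\ s<t\}
\]
is determined by $V$, by $Wy_1,\dots,Wy_{t-1}$ and by a seed independent of $(V,W)$.

With probability at least $0.95$ there is a strictly upper triangular $q\times q$ matrix $N$ with $\|N\|\le1$ for which the following holds. For every real $x$ with $|x|\le2+10\eta$, there are an angle $\theta$ and a matrix $\Psi$ with
\begin{equation}\label{eq:Psi}
 \det\Psi=1,\qquad\Psi=I-2\cos\theta\,N+N^2+O(\eta),
\end{equation}
such that any matrix identity $\widehat X=VP+(W-xI)Y\Gamma$ implies
\[
 P=P_0+P_1\Psi^{-1}P_2,\qquad\|P_1\|=O(1),\quad\|P_0\|,\|P_2\|\le2\|\widehat X\| .
\]
\end{lemma}

\begin{proof}
Orthonormalize $y_1,\dots,y_q$ in order to obtain $Z=(z_1,\dots,z_q)$. If $y_t$ lies in the span of $z_1,\dots,z_{t-1}$, choose for $z_t$, by a fixed rule, a unit vector in $\Span V$ orthogonal to them. Let $\Pi_t$ be the orthogonal projector onto $\{z_1,\dots,z_t\}^\perp$. With additional independent $N(0,1/r)$ variables $\zeta_{st}$, put
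\[
 \xi_t=\Pi_tWz_t+2^{-1/2}(z_t^TWz_t)z_t+\sum_{s<t}\zeta_{st}z_s,\qquad\Xi=(\xi_1,\dots,\xi_q).
\]
By orthogonal invariance and the independence of the entries of $W$, conditioning on $Wz_1,\dots,Wz_{t-1}$ leaves the compression of $W$ to $\{z_1,\dots,z_{t-1}\}^\perp$ distributed like that of an independent copy (cf.\ \cite{SER}). Hence $\xi_t$ is $N(0,I/r)$ conditionally on the past, including $V$. It follows that $(V,\Xi)$ has independent $N(0,1/r)$ entries. So does the upper triangle $U$ of $Z^T\Xi$, diagonal included. By Jensen's inequality, the expected norm of $U$ is at most that of a full Gaussian matrix. Thus, with probability at least $0.95$,
\begin{equation}\label{eq:gram}
 (V,\Xi)^T(V,\Xi)=I+O(\eta),\qquad U=O(\eta).
\end{equation}

For $s<t$ we have $z_s^TWz_t=\xi_s^Tz_t$. Therefore
\[
 WZ=\Xi+ZJ,\qquad J=\Xi^TZ-U-U^T+\sqrt2\diag(U),
\]
and $J$ is upper triangular. By induction, $z_t\in\Span\{V,\xi_1,\dots,\xi_{t-1}\}$. So $Z=VN_1+\Xi N_0$ with $N_0$ strictly upper triangular. From \eqref{eq:gram} we get $\|N_0\|,\|N_1\|\le1+O(\eta)$ and $J=N_0+O(\eta)$. Define
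\[
 N=N_0/\max\{1,\|N_0\|\},\qquad\Psi=I+N_0(J-xI).
\]
The matrix $\Psi$ is unit upper triangular, and \eqref{eq:Psi} holds with $2\cos\theta=x+O(\eta)$.

Finally, write $Y\Gamma=Z\Gamma'$. The assumed identity becomes $\widehat X=VP_0+\Xi P_2$, where
\[
 P_0=P+N_1(J-xI)\Gamma',\qquad P_2=\Psi\Gamma' .
\]
By \eqref{eq:gram}, both have norm at most $2\|\widehat X\|$. Take $P_1=-N_1(J-xI)$.
\end{proof}

Relation \eqref{eq:Psi} does not prevent $\|\Psi^{-1}\|$ from being exponentially large in $q$. We therefore estimate determinants directly. For a $k\times k$ matrix $F$ and a set $R\subset\{1,\dots,k\}$, let $\Delta_R(F)$ be the determinant of the matrix whose $j$th row is that of $F$ for $j\in R$ and that of $I-F$ for $j\notin R$. Since a determinant is linear in each row,
\begin{equation}\label{eq:sum}
 \sum_R\Delta_R(F)=\det I=1 .
\end{equation}
We can also write $\Delta_R(F)=\det(I_R+S_RF)$. Here $I_R$ is diagonal with entries $0$ on $R$ and $1$ elsewhere, and $S_R=I-2I_R$.

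\begin{lemma}\label{lem:det}
Let $N$ be a strictly upper triangular $q\times q$ matrix with $\|N\|\le1$, let $\Psi$ satisfy \eqref{eq:Psi}, and let $0<\eta\le\tau\le1/4$. If $F=F_0+F_1\Psi^{-1}F_2$ with $\|F_0\|+\|F_1\|\le\delta$ and $\|F_2\|\le\tau$, then
\[
 |\Delta_R(F)|\le e^{O(q\sqrt\tau)}\,\delta^{|R|}(1+\delta)^{k-|R|}\quad\text{for every }R .
\]
\end{lemma}

\begin{proof}
Let $\rho=1-\sqrt\tau$, $N_\pm=e^{\pm\ii\theta}N$ and $B_\pm=(I-\rho N_\pm)^{-1}$, and put $B=B_+B_-$. These matrices commute, and $\det B=1$. The maximum of $|1-\zeta|/|1-\rho\zeta|$ on the unit disc is $2/(1+\rho)$. By von Neumann's inequality for the contractions $N_\pm$,
\[
 \|B(I-2\cos\theta\,N+N^2)\|\le\|B_+(I-N_+)\|\,\|B_-(I-N_-)\|\le1+O(\sqrt\tau).
\]
Next, take traces in the identity
\[
 B_\pm+B_\pm^*-I=B_\pm^*(I-\rho^2N_\pm^*N_\pm)B_\pm .
\]
As $\tr B_\pm=q$, we get $\|B_\pm\|_F^2\le q/(1-\rho^2)\le q/\sqrt\tau$. Hence the singular values of $B$ sum to at most $q/\sqrt\tau$.

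By the Schur complement formula,
\[
 \Delta_R(F)=\det\begin{pmatrix}B\Psi&-BF_2\\ S_RF_1&I_R+S_RF_0\end{pmatrix}.
\]
The first block row is the sum of $\bigl(B(I-2\cos\theta\,N+N^2),\,0\bigr)$ and of $B$ times a matrix of norm $O(\tau)$. Its $q$ singular values thus sum to at most $q(1+O(\sqrt\tau))$. By the arithmetic--geometric mean inequality, their product is at most $e^{O(q\sqrt\tau)}$. The $j$th of the remaining rows has norm at most $\delta$ for $j\in R$, and at most $1+\delta$ otherwise. The Hadamard--Fischer inequality gives the result.
\end{proof}

The following theorem does not assume \eqref{eq:high}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\eta=\sqrt{(Q+k)/n}$, and suppose that $\eta\le\tau\le c_1$. Then, for every $z\in\Omega$,
\begin{equation}\label{eq:lower}
 Q\bigl(g(z)+C_1\sqrt\tau\bigr)\ge-\sum_{j=1}^k\log\Bigl(e^{-G(z,\lambda_j)}+\frac{C_1\eps\eta}{\tau}\Bigr).
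\end{equation}
\end{theorem}

\begin{proof}
Let $q=Q$ and $\ell=q+k$. Write the two components of $E$ as $[m_i-h_i,m_i+h_i]$, and split $n-k=r_1+r_2$ with $r_i\ge n/3$. With independent GOE matrices $W_i$ of order $r_i$, put
\[
 D=\Lambda\oplus D_1\oplus D_2,\qquad D_i=m_iI+\frac{h_i}{2+10\eta}W_i .
\]
Since $\eta\ge n^{-1/2}$, the matrix $D$ is admissible with probability at least $0.99$.

Take an optimal algorithm, transform it by Lemma~\ref{lem:sim}, and apply the result to $D$. Partition the rows of $V$ into $V_0,V_1,V_2$ conformally with $D$. Lemma~\ref{lem:goe} applies to $W_i$, to $\sqrt{n/r_i}\,V_i$ and to the corresponding rows of the queries; all other random variables count as its seed. Also $\|V_0\|=O(\eta)$ with probability at least $0.99$. So there is an outcome for which this bound holds, the conclusion of Lemma~\ref{lem:goe} holds in both blocks, and the algorithm succeeds. Fix such an outcome.

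Multiply the output on the right by the inverse of its top $k\times k$ block. The resulting matrix $\widehat X$ has top block $I$, and its other two blocks have norm at most $\eps/\sqrt{1-\eps^2}\le2\eps$. By Lemma~\ref{lem:sim}, the matrix $Y=(y_1,\dots,y_q)$ of queries satisfies
\[
 Y=VB_1+DYT,\qquad\widehat X=VB_2+DYB_3
\]
for some $B_1,B_2,B_3$ and some strictly upper triangular $T$. The first relation can be written as $Y(I-zT)=VB_1+(D-zI)YT$. Substitution into the second gives, for every $z\in\mathbb C$,
\begin{equation}\label{eq:real}
 \widehat X=VP(z)+(D-zI)Y(I-zT)^{-1}B_3,\qquad P(z)=B_2+zB_1(I-zT)^{-1}B_3 .
\end{equation}
Let $F(z)=V_0P(z)$ and $\varphi_R(z)=\Delta_R(F(z))$. We need three properties of $\varphi_R$.

First, $\det(I-zT)=1$, so that
\[
 \varphi_R(z)=\det\begin{pmatrix}I-zT&-B_3\\ zS_RV_0B_1&I_R+S_RV_0B_2\end{pmatrix}.
\]
The variable $z$ occurs in only $q$ columns. Hence $\varphi_R$ is a polynomial of degree at most $q$. (This is the familiar bound for minors by the McMillan degree \cite{Kailath}.)

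Second, row $j\le k$ of \eqref{eq:real} at $z=\lambda_j$ says that row $j$ of $I-F(\lambda_j)$ vanishes. So $\varphi_R$ is divisible by $\prod_{j\notin R}(z-\lambda_j)$, also when eigenvalues are repeated.

Third, let $x$ lie in the $i$th component of $E$. Then $D_i-xI$ is a multiple of $W_i-x'I$ with $|x'|\le2+10\eta$. Apply Lemma~\ref{lem:goe} to the corresponding block of \eqref{eq:real} at $z=x$. After moving a scalar factor between the outer terms of the product, we obtain
\[
 F(x)=F_0+F_1\Psi^{-1}F_2,\qquad\|F_2\|\le\tau,\quad\|F_0\|+\|F_1\|\le\delta,
\]
where $\delta$ is an absolute constant times $\eps\eta/\tau$. So Lemma~\ref{lem:det} bounds $|\varphi_R|$ on $E$.

By the first two properties, $\log|\varphi_R|-qg+\sum_{j\notin R}G(\cdot,\lambda_j)$ is subharmonic in $\Omega$ and bounded above near infinity. The maximum principle and the third property give
\[
 |\varphi_R(z)|\le e^{q(g(z)+O(\sqrt\tau))}\,\delta^{|R|}\prod_{j\notin R}(1+\delta)e^{-G(z,\lambda_j)} .
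\]
Summing over $R$ and using \eqref{eq:sum}, we find
\[
 1\le e^{q(g(z)+O(\sqrt\tau))}\prod_{j=1}^k\bigl(e^{-G(z,\lambda_j)}+2\delta\bigr),
\]
which is \eqref{eq:lower}.
\end{proof}

\section{The polynomial filter}\label{sec:filter}

We now construct polynomials that match the lower bound. The construction uses the standard device of replacing a measure by its quantiles \cite{ST}.

\begin{theorem}\label{thm:filter}
Let $\xi_1,\dots,\xi_k\in[a+\gamma/2,b-\gamma/2]$ be distinct, let $d$ be an integer, and let $t>0$. Suppose that
\begin{align}
 \sum_jG(z,\xi_j)&\le d\,g(z)\quad\text{for $z$ near $E$},\label{eq:cond1}\\
 t+\sum_{j\ne i}G(\xi_i,\xi_j)&\le d\,g(\xi_i)\quad\text{for }i=1,\dots,k.\label{eq:cond2}
\end{align}
Then there are real polynomials $p_1,\dots,p_k$ of degree $d-1$ such that $p_i(\xi_i)=1$, $p_i(\xi_j)=0$ for $j\ne i$, and
\[
 |p_i(x)|=O(d^2\gamma^{-4}e^{-t})\quad\text{for real $x$ with }\dist(x,E)\le\gamma/(8d^2).
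\]
\end{theorem}

\begin{proof}
Let $\nu$ be the measure in Lemma~\ref{lem:green}(c). By \eqref{eq:H}, there is a constant $u_0$ such that
\[
 u(z):=d\,g(z)-\sum_jG(z,\xi_j)=u_0+\sum_j\log|z-\xi_j|+\int\log|z-s|\,d\nu(s).
\]
Choose $s_m\in E$ with $\nu([-1,s_m])=m-\frac12$ for $m=1,\dots,d-k$, and put
\[
 f(z)=\prod_m(z-s_m),\qquad p(z)=e^{u_0}f(z)\prod_j(z-\xi_j).
\]
The counting function of the $s_m$ differs from the distribution function of $\nu$ by at most $\frac12$. Let $z\in\Omega$ with $|z|\le2$. The function $s\mapsto\log\max\{|z-s|,\dist(z,E)\}$ equals $\log|z-s|$ on $E$, and its variation on $[-1,1]$ is at most $2\log(3/\dist(z,E))$. Integration by parts therefore gives
\begin{equation}\label{eq:disc}
 \frac{\dist(z,E)}3\,e^{u(z)}\le|p(z)|\le\frac3{\dist(z,E)}\,e^{u(z)} .
\end{equation}

Let $y=\gamma/(8d^2)$, and let $x$ be real with $\dist(x,E)\le y$. By Lemma~\ref{lem:green}(a), $u(x+\ii y)\le d\,g(x+\ii y)\le1$. All zeros of $p$ are real, so
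\[
 |p(x)|\le|p(x+\ii y)|\le3e/y .
\]
Next, divide \eqref{eq:disc} by $|z-\xi_i|$ and let $z\to\xi_i$. With \eqref{eq:cond2} and Lemma~\ref{lem:green}(b), this gives
\[
 |p'(\xi_i)|\ge\frac\gamma6\,e^{t-H(\xi_i,\xi_i)}\ge\frac{\gamma^2e^t}{234}.
\]
Since $|x-\xi_i|\ge\gamma/4$, the polynomials $p_i(z)=p(z)/((z-\xi_i)p'(\xi_i))$ have the required properties.
\end{proof}

\begin{remark}
The $p_i$ span the same space as $f,zf,\dots,z^{k-1}f$. Applied to a vector, they generate an SS subspace with $k$ moments, in which $f(A)$ replaces the spectral projector. However, $f$ depends on the eigenvalues. The moments of the next section do not.
\end{remark}

\section{The single-vector SS--RR algorithm}\label{sec:alg}

\subsection{The construction of the moments}

Let $\mu$ be the measure $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. Its orthonormal polynomials are $\widehat T_0=1$ and $\widehat T_j=\sqrt2\,T_j$, where $T_j$ is the Chebyshev polynomial. For $d\ge2$, define the $d\times d$ matrix $\mathcal C$ by
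\[
 \mathcal C_{ij}=\int_a^b\widehat T_i\widehat T_j\,d\mu,\qquad0\le i,j<d .
\]
Its eigenvalues lie in $[0,1]$. Let $M$ be the number of those that exceed $\frac12$. Let $\phi_1,\dots,\phi_M$ be the polynomials whose coefficients in the basis $\widehat T_j$ are the corresponding orthonormal eigenvectors. They depend only on $a$, $b$ and $d$. They are Chebyshev analogues of Slepian's sequences \cite{Slepian}; for prolate filters in filter diagonalization, see \cite{Stroschein}.

\begin{lemma}\label{lem:moments}
We have $M=d(\alpha-\beta)/\pi+O(\log d)$. If $p$ is a real polynomial of degree less than $d$ with $|p|\le\delta$ on $E$, then some $p^\circ\in\Span\{\phi_1,\dots,\phi_M\}$ satisfies
\[
 |p(x)-p^\circ(x)|\le6\sqrt d\,\delta\quad\text{for real $x$ with }|x|\le1+\gamma/(8d^2).
\]
\end{lemma}

\begin{proof}
Let $\mathcal K(x,y)=\sum_{j<d}\widehat T_j(x)\widehat T_j(y)$. For $\theta,\theta'\in[0,\pi]$, the value $\mathcal K(\cos\theta,\cos\theta')$ is the mean of two Dirichlet kernels, and so it is $O(\min\{d,|\theta-\theta'|^{-1}\})$. Since $\min\{s,1-s\}\le2s(1-s)$ on $[0,1]$,
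\[
 |M-\tr\mathcal C|\le2\tr(\mathcal C-\mathcal C^2)=2\int_a^b\!\!\int_E\mathcal K(x,y)^2\,d\mu(y)\,d\mu(x)=O(\log d).
\]
Also $\tr\mathcal C=\pi^{-1}\int_\beta^\alpha\bigl(d+\sum_{j=1}^{d-1}\cos2j\theta\bigr)\,d\theta=d(\alpha-\beta)/\pi+O(\log d)$.

Let $p^\circ$ be the orthogonal projection of $p$ onto the span of the $\phi_m$ in $L^2(\mu)$. The quadratic form $\int_Ep^2\,d\mu$ has the matrix $I-\mathcal C$, whose eigenvalues on the discarded eigenvectors are at least $\frac12$. Hence $\int(p-p^\circ)^2\,d\mu\le2\delta^2$. On the stated range of $x$ we have $|T_j(x)|\le e$ for $j<d$, and the Cauchy--Schwarz inequality gives the bound $2e\sqrt d\,\delta$.
\end{proof}

\subsection{The separation of clustered eigenvalues}

One starting vector cannot resolve a multiple eigenvalue. Following \cite{KS,MMM}, we perturb the matrix at random. To retain the leading constant, we need new gaps of size $\eps/\sqrt n$ up to powers of $K$, and we need the larger gaps not to shrink appreciably. We use the following estimate \cite[Theorem~2]{APSSS}. If $B$ is a fixed symmetric matrix and $W$ is a GOE matrix, both of order $k$, then for every interval $\mathcal I$,
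\begin{equation}\label{eq:minami}
 \Pr(B+W\text{ has at least two eigenvalues in }\mathcal I)=O(k^2|\mathcal I|^2).
\end{equation}

\begin{lemma}\label{lem:perturb}
Assume \eqref{eq:high}. Let $A$ be admissible, let $W$ be a GOE matrix of order $n$, and let $\sigma=\eps K^{-6}$. With probability at least $0.9$, we have $\|W\|\le8$, and the $k$ eigenvalues $\lambda_1'\ge\dots\ge\lambda_k'$ of $A+\sigma W$ in $[a+\gamma/2,b-\gamma/2]$ satisfy $|\lambda_j'-\lambda_j|\le8\sigma$ and, for $i\ne j$,
\begin{align}
 |\lambda_i'-\lambda_j'|&\ge(1-1/K)|\lambda_i-\lambda_j|\quad\text{if }|\lambda_i-\lambda_j|\ge e^{-L},\label{eq:gap1}\\
 |\lambda_i'-\lambda_j'|&\ge K^{-10}e^{-L}.\label{eq:gap2}
\end{align}
\end{lemma}

\begin{proof}
We have $\|W\|\le8$ with probability at least $0.99$, and then Weyl's inequality gives $|\lambda_j'-\lambda_j|\le8\sigma$. By orthogonal invariance, we may take $A=\Lambda\oplus A_2$ and partition $W$ conformally. Condition on $W_{22}$, with $\|W_{22}\|\le8$. For $x\in\mathcal N:=\mathcal D\cap\R$, the matrix $R(x)=(xI-A_2-\sigma W_{22})^{-1}$ has norm at most $4/\gamma$. Put
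\[
 B(x)=\Lambda+\sigma W_{11}+\sigma^2W_{21}^TR(x)W_{21},\qquad m(x)=n^{-1}\tr R(x),\qquad\psi(x)=x-\sigma^2m(x).
\]
The matrix $B(x)-xI$ is a Schur complement of $A+\sigma W-xI$. When $\|W\|\le8$, additivity of inertia shows that $B(x)$ has as many eigenvalues above $x$, and as many equal to $x$, as the list $\lambda_1',\dots,\lambda_k'$. Hence
\begin{equation}\label{eq:fixed}
 \lambda_j'\text{ is the $j$th largest eigenvalue of }B(\lambda_j').
\end{equation}
By the resolvent identity, $\sigma^2m$ has Lipschitz constant at most $K^{-2}$ on $\mathcal N$. So does $B$ when $\|W\|\le8$.

Let $Z(x)=W_{21}^TR(x)W_{21}-m(x)I$. Its entries have mean zero and variance at most $2\|R(x)\|^2/n$. The same holds for the derivative $Z'(x)$, with $R(x)^2$ in place of $R(x)$. The set $\mathcal N$ has total length at most $k\gamma$, and its components have length at least $\gamma$. Therefore
\[
 \mathbb E\sup_{\mathcal N}\|Z\|\le\mathbb E\int_{\mathcal N}\bigl(\gamma^{-1}\|Z(x)\|+\|Z'(x)\|\bigr)\,dx=O\Bigl(\frac{k^2}{\gamma\sqrt n}\Bigr).
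\]
Also $\mathbb E\|W_{11}\|=O(k/\sqrt n)$ and $\sigma k/\gamma\le1$. By Markov's inequality, Weyl's inequality and \eqref{eq:fixed}, outside a further event of probability $0.02$ we have
\begin{equation}\label{eq:loc}
 |\psi(\lambda_j')-\lambda_j|\le s:=C_2k\sigma/\sqrt n\le K^{-5}e^{-L}\quad\text{for all }j,
\end{equation}
where $C_2\ge1$ is an absolute constant. Thus $(1+K^{-2})|\lambda_i'-\lambda_j'|\ge|\lambda_i-\lambda_j|-2s$, which gives \eqref{eq:gap1}.

Let $h=K^{-4}\sigma/\sqrt n=K^{-10}e^{-L}$. Each set $\{x\in\mathcal N:|\psi(x)-\lambda_j|\le s\}$ has diameter at most $4s$. Their union therefore has an $h$-net of $O(ks/h)$ points that depends only on $W_{22}$. Suppose that \eqref{eq:loc} holds and that $|\lambda_i'-\lambda_j'|\le h$ for some $i\ne j$. Then both numbers lie within $2h$ of a net point $x$. By \eqref{eq:fixed}, $B(x)$ has two eigenvalues within $4h$ of $x$.

Given $W_{21}$ and $W_{22}$, the matrix $B(x)$ is a fixed matrix plus $\sigma\sqrt{k/n}$ times a GOE matrix of order $k$. By \eqref{eq:minami}, the last event has probability $O(kh^2n/\sigma^2)$ for each net point. The sum over the net is $O(k^3K^{-4})\le0.02$. This proves \eqref{eq:gap2}.
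\end{proof}

\subsection{The complete algorithm and its convergence}

Algorithm~\ref{alg} accumulates its moments from a Chebyshev recurrence, as in \cite{JL}. The extraction is a block form of refined projection \cite{Jia} with the midpoint of the interval as target. It avoids spurious interior Ritz values.

\begin{algorithm}[ht]
\caption{The single-vector SS--RR algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrix $A$, the interval $(a,b)$, the number $k$, a degree $d$ and a number $\sigma\ge0$.
\STATE Draw $v\sim N(0,I)$ and an independent GOE matrix $W$. Let $A'=A+\sigma W$ and $c=(a+b)/2$.
\STATE Compute the Chebyshev coefficients of $\phi_m(x)$ and $(x-c)\phi_m(x)$ for $m=1,\dots,M$.
\STATE Generate $T_j(A')v$ for $j=0,\dots,d$ by the three-term recurrence. Accumulate $S=(\phi_1(A')v,\dots,\phi_M(A')v)$ and $(A'-cI)S$.
\STATE Compute an orthonormal basis $U$ of $\Span S$, and obtain $(A'-cI)U$ from $(A'-cI)S$.
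\RETURN $\widetilde X=UY$, where $Y$ holds the right singular vectors of $(A'-cI)U$ for its $k$ smallest singular values.
\end{algorithmic}
\end{algorithm}

The algorithm uses $d$ MVs with $A$, and $A\widetilde X$ is available without further MVs. The recurrence contains no inner products. For $\sigma=0$, it stores $2M+O(1)$ vectors of length $n$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:high}, let $A$ be admissible, and let $d\le K^2$. There is an absolute constant $C_3$ such that Algorithm~\ref{alg} achieves \eqref{eq:goal} with probability at least $0.8$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma=0$, $|\lambda_i-\lambda_j|\ge e^{-L}$ for all $i\ne j$, and $d\ge\Phi(L+15\kappa)$;
\item[(ii)] $\sigma=\eps K^{-6}$ and $d\ge(1+C_3\kappa/L)\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=L+15\kappa$. We first verify \eqref{eq:cond1} and \eqref{eq:cond2} for the wanted eigenvalues $\xi_j=\lambda_j'$ of $A'$. In case (i), $\lambda_j'=\lambda_j$, and Lemma~\ref{lem:green}(b) gives $G(\lambda_i,\lambda_j)\le L+\kappa\le t$ for $i\ne j$. Both conditions then follow from the definition of $\Phi(t)$.

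In case (ii), assume the conclusion of Lemma~\ref{lem:perturb}. By Harnack's inequality,
\[
 g(\lambda_j)\le(1+O(1/K))g(\lambda_j'),\qquad G(z,\lambda_j')\le(1+O(1/K))G(z,\lambda_j)\quad\text{for $z$ near $E$}.
\]
Since $1/K\le\kappa/L$, the second inequality gives \eqref{eq:cond1}. For $i\ne j$, write $G_{ij}=G(\lambda_i,\lambda_j)$ and $G_{ij}'=G(\lambda_i',\lambda_j')$. By \eqref{eq:gap2}, $G'_{ij}\le L+11\kappa$. If $|\lambda_i-\lambda_j|\ge e^{-L}$, then \eqref{eq:gap1} and the gradient bound for the symmetric function $H$ give $G_{ij}'\le G_{ij}+O(1/K)$. Otherwise $G_{ij}\ge L-\kappa$. In both cases,
\[
 G_{ij}'\le(1+O(\kappa/L))\min\{G_{ij},L\}+O(1/K).
\]
Summing over $j\ne i$ gives
\[
 t+\sum_{j\ne i}G_{ij}'\le(1+O(\kappa/L))\Bigl(L+\sum_{j\ne i}\min\{G_{ij},L\}\Bigr)\le(1+O(\kappa/L))\,\Phi\,g(\lambda_i').
\]
So \eqref{eq:cond2} holds if $C_3$ is large enough.

The rest of the proof is common to both cases. The unwanted eigenvalues of $A'$ lie within $8\sigma\le\gamma/(8d^2)$ of $E$. On them and on $E$, the polynomials $p_i$ of Theorem~\ref{thm:filter} are bounded by $\delta=O(K^8e^{-t})$. Let $X'=(x_1',\dots,x_k')$ hold the wanted eigenvectors of $A'$. With probability at least $0.9$, we have $\|v\|\le5\sqrt n$ and $|v^Tx_i'|\ge1/(20k)$ for all $i$. By Lemma~\ref{lem:moments}, the vector $p_i^\circ(A')v/(v^Tx_i')$ lies in $\Span S$, and its distance from $x_i'$ is at most
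\[
 7\sqrt d\,\delta\cdot100k\sqrt n\le K^{11}\sqrt n\,e^{-t}=\eps K^{-4}.
\]
Hence $\Span S$ contains a $k$-dimensional subspace $\mathcal Y$ with $\|\sin\Theta(\mathcal Y,X')\|_F\le\eps K^{-3}$.

Let $B=(A'-cI)^2$. Its eigenvalues lie in $[0,5]$. The $k$ smallest belong to $X'$, and they are separated from the others by at least $(\gamma-16\sigma)(b-a-\gamma)\ge\gamma^2/2$. Expansion in eigenvectors shows that every $n\times k$ matrix $Z$ with orthonormal columns satisfies
\[
 \tfrac12\gamma^2\|\sin\Theta(Z,X')\|_F^2\le\tr(Z^TBZ)-\tr(X'^TBX')\le5\|\sin\Theta(Z,X')\|_F^2 .
\]
The output minimizes $\tr(Z^TBZ)$ among such matrices with columns in $\Span S$. Comparison with $\mathcal Y$ gives $\|\sin\Theta(\widetilde X,X')\|\le\sqrt{10}\,\eps K^{-3}/\gamma\le\eps/2$. Finally, the Davis--Kahan theorem \cite{DK} gives $\|\sin\Theta(X',X)\|\le8\sigma/(\gamma-8\sigma)\le\eps/2$.
\end{proof}

\section{The complexity of the interval eigenvalue problem}\label{sec:cost}

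\subsection{Arbitrary wanted eigenvalues}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:high}. There is an absolute constant $C$ such that
\begin{equation}\label{eq:main}
 \Bigl(1-\frac{C\kappa}L-\frac C\gamma\Bigl(\frac\Phi n\Bigr)^{1/4}\Bigr)\Phi\le Q\le\Bigl(1+\frac{C\kappa}L\Bigr)\Phi .
\end{equation}
In particular, $Q=(1+o(1))\Phi$ if $L/\log(k/\gamma)\to\infty$ and $\Phi=o(\gamma^4n)$. Moreover, if $k\le\gamma^4n/C$, then
\begin{equation}\label{eq:alln}
 \min\{\Phi/2,\ \gamma^4n/C\}\le Q\le\min\{2\Phi,\ n\}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}(ii) and from the fact that $n$ MVs determine $A$. By \eqref{eq:Phisize}, the degree needed is less than $K^2$, and rounding it up costs at most $1\le\kappa\Phi/L$.

For the lower bounds we may assume that $Q\le\Phi$, so that $Q+k\le2\Phi\le18K$. Let $\eta$ be as in Theorem~\ref{thm:lower}, and let $\tau=\max\{\eta,K^{-4}\}$. If $\eta>c_1$, both lower bounds are trivial for large $C$. Otherwise \eqref{eq:lower} holds, with $C_1\eps\eta/\tau\le K^5e^{-L}$. For $t=L-9\kappa$ we have
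\[
 -\log\bigl(e^{-G}+K^5e^{-L}\bigr)\ge\min\{G,t\}-K^{-4}.
\]
On $\mathcal D$ we have $g\ge\gamma/9\ge kK^{-4}$. So \eqref{eq:lower} and Lemma~\ref{lem:green}(d) give
\[
 (1-9\kappa/L)\Phi\le\Phi(t)\le Q\bigl(1+9C_1\sqrt\tau/\gamma\bigr)+1 .
\]
Here $\sqrt\tau/\gamma\le\gamma^{-1}((Q+k)/n)^{1/4}+1/L$. The bound $Q+k\le2\Phi$ now gives \eqref{eq:main}. If $Q$ and $k$ are both at most $\gamma^4n/C$, the same inequality gives $Q\ge\Phi/2$, which proves \eqref{eq:alln}.
\end{proof}

\subsection{Equally spaced eigenvalues and the Nyquist threshold}

Suppose that the wanted eigenvalues fill the interval. Then $\gamma$ is of order $1/k$, and the dimension condition of Theorem~\ref{thm:main} is restrictive. Theorem~\ref{thm:lower} does not involve $\gamma$, however, and it gives a stronger result.

\begin{theorem}\label{thm:nyquist}
Fix $-1<a<b<1$. With $h=(\alpha-\beta)/k$, suppose that
\[
 \bigl|\arccos\lambda_j-\beta-(j-\tfrac12)h\bigr|\le h/4,\qquad j=1,\dots,k .
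\]
Let $k\to\infty$ with $k=o(n)$, $\eps\le1/2$ and $\log(\sqrt n/\eps)=o(\sqrt k)$. Then
\[
 Q=(1+o(1))\,\frac{\pi k}{\alpha-\beta}.
\]
Algorithm~\ref{alg} attains this number with $\sigma=0$ and $M=(1+o(1))k$ moments.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $a$ and $b$. Let $d_*=\pi k/(\alpha-\beta)$, and take $\gamma\asymp1/k$. The number of $\lambda_j$ in any subinterval of $(a,b)$ differs by $O(1)$ from $d_*$ times its $\mu$-measure. Let $g_0\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity. Then
\begin{equation}\label{eq:balayage}
 \int_a^bG(z,s)\,d\mu(s)=g(z)-g_0(z),
\end{equation}
because the difference of the two sides is bounded and harmonic in $\Omega$ and vanishes on $E$.

For the upper bound, let $t\ge2\log(9/\gamma)$ and $z\in\mathcal D$. On $[a+\gamma,b-\gamma]$ define
\[
 u(s)=H(z,s)-\log\max\{|z-s|,\gamma e^{-t}\}.
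\]
By Lemma~\ref{lem:green}(b), $\min\{G(z,s),t\}\le u(s)\le G(z,s)$, and the maximum and the variation of $u$ are $O(t)$. Integration by parts and \eqref{eq:balayage} give $\sum_ju(\lambda_j)\le d_*g(z)+O(t)$. The function $g$ is concave on $(a,b)$ and vanishes like a square root at both ends. So Lemma~\ref{lem:green}(a) gives $1/g=O(\sqrt k)$ on $\mathcal D$, and hence
\[
 \Phi(t)\le d_*+O(t\sqrt k).
\]
Decrease $\eps$ by a fixed large power of $k$. Then \eqref{eq:high} holds, all gaps exceed $e^{-L}$, and $L+15\kappa$ is still $o(\sqrt k)$. Theorem~\ref{thm:upper}(i) applies with some $d=d_*+o(k)$, and Lemma~\ref{lem:moments} gives $M=k+o(k)$.

For the lower bound, return to the original $\eps$. The upper bound shows that $\eta\to0$ in Theorem~\ref{thm:lower}. Take $\tau=\sqrt\eta$ and $z=(a+b)/2$, so that $\tau\to0$ and $\eps\eta/\tau\to0$. For every fixed $\delta>0$, \eqref{eq:lower} gives
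\[
 g(z)\liminf\frac Q{d_*}\ge-\int_a^b\log\bigl(e^{-G(z,s)}+\delta\bigr)\,d\mu(s).
\]
As $\delta\to0$, the right-hand side tends to $g(z)$ by monotone convergence and \eqref{eq:balayage}, since $g_0(z)=0$.
\end{proof}

\begin{remark}
In this setting, a fixed fraction fewer than $\pi k/(\alpha-\beta)$ MVs cannot guarantee even the accuracy $1/2$. A fixed fraction more gives any accuracy $e^{-o(\sqrt k)}$. The number of moments is also asymptotically minimal, since a search subspace must have dimension at least $k$.
\end{remark}

\subsection{The saving due to the moments}

\begin{proposition}\label{prop:narrow}
Let $[a,b]\subset[-\frac12,\frac12]$ and $w=b-a$. Suppose that the wanted eigenvalues lie in the middle half of the interval, take $\gamma=w/4$, and let $L\ge2\log(9/\gamma)$. Then
\[
 \Phi\asymp\frac1w\,\max_i\sum_{j=1}^k\min\Bigl\{L,\ \log\frac w{|\lambda_i-\lambda_j|}\Bigr\}.
\]
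\end{proposition}

\begin{proof}
Let $c=(a+b)/2$. The set $E$ lies between the sets $\{w/2\le|s-c|\le w/2+\rho\}$ with $\rho=\frac12$ and $\rho=2$. So \eqref{eq:twoint} gives $g(c)\asymp w$. Since $\mathcal D$ lies in the disc $|z-c|\le3w/8$, Harnack's inequality gives $g\asymp w$ on $\mathcal D$.

The domain $\Omega$ contains the disc $|z-c|<w/2$ and is contained in the complement of $[b,b+w/2]$. Comparison with these two domains, and scaling by $w$, give $G(z,\lambda_j)\asymp\log(w/|z-\lambda_j|)$ on $\mathcal D$. The choice $z=\lambda_i$ proves the lower bound. For the upper bound, let $\lambda_i$ be the eigenvalue nearest to $z\in\mathcal D$. Then $|\lambda_i-\lambda_j|\le2|z-\lambda_j|$ for every $j$, and Lemma~\ref{lem:green}(d) finishes the proof.
\end{proof}

\begin{remark}
For equally spaced eigenvalues in the middle half, $\Phi\asymp(k+L)/w$. For one eigenvalue of multiplicity $k$, $\Phi\asymp kL/w$. The latter is also the cost of applying a filter of degree of order $L/w$ to $k$ vectors, as in polynomial FEAST. Under the assumptions of Theorem~\ref{thm:main}, with $\Phi$ small compared with $\gamma^4n$, moments thus save a factor of order $\min\{k,L\}$ in the first case. In the second case no algorithm saves more than a constant factor.
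\end{remark}

\section{Conclusion}\label{sec:concl}

When $L/\log(k/\gamma)\to\infty$ and $\Phi=o(\gamma^4n)$, the worst-case number of MVs for the symmetric interval eigenvalue problem is asymptotic to $\Phi$. In this range, polynomial moments from one Chebyshev recurrence are asymptotically optimal among all randomized adaptive algorithms, and their degree need only grow linearly with their number. For equally spaced eigenvalues under the assumptions of Theorem~\ref{thm:nyquist}, the cost is $\pi/(\alpha-\beta)$ MVs per eigenpair to leading order.

The results have three limitations. The lower bound is a worst case over the unwanted spectrum, so a particular matrix may be easier, and the leading constant is not determined when $\Phi$ is comparable with $n$. The algorithm takes $k$ and a sufficient degree as input, and for gaps below $\eps/\sqrt n$ it uses a dense perturbation whose cost is not counted. Finally, the analysis assumes exact arithmetic. The moment matrix of a single vector can be very ill conditioned, and we do not show that the bound can be attained in fixed precision.

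\end{document}
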